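# The Staircase Decomposition: Certified Compression with One Rank per Row and Column

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SVD gives all rows of a matrix the same rank. Szolnoky's D-SLR decomposition adds a second choice, storing a row in full. We consider the general problem, in which every row and every column has its own rank, and the ranks and factors are optimised together under a limit of $c$ parameters. For every matrix, we reach $1+\varepsilon$ times the optimal error with $O(c/\varepsilon)$ parameters. The algorithm also returns a lower bound that proves this on the given input. Its expected work is that of $O(\log\log(1/\delta))$ SVDs, where $\delta$ is the relative error treated as zero. Under the Small-Set Expansion Hypothesis, the exponent of $1/\varepsilon$ is optimal. If the rows may also be split into $q$ groups with separate factors, the overhead is $O(q/\varepsilon)$, again with optimal exponent. Finally, using one basis for all parameter limits costs a logarithmic factor, and this is tight.

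## 1 Introduction

A rank-$r$ truncated SVD spends $r$ numbers on each row of $W$, whether or not the row needs them. D-SLR [1] lets a row choose between rank $r$ and exact storage, and this alone preserves LLM embedding tables much better. The natural end point is to allow every choice. Give row $i$ a code $a_i$ of length $r_i$ and column $j$ a code $b_j$ of length $r'_j$, and pad with zeros in inner products. The best error within $c$ parameters is

$$
G(c)=\inf\Big\{\sum_{i,j}\big(W_{ij}-\langle a_i,b_j\rangle\big)^2\ :\ \sum_i r_i+\sum_j r'_j\le c\Big\}. \tag{1}
$$

Sorted by length, the codes form two staircase-shaped factors, so we call such an approximation a *staircase*.

The difficulty in (1) is deciding who gets the long codes. Norms do not settle it, because a heavy row is cheap if it lies along the first few factors. Those factors in turn depend on which rows have short codes. We know of no earlier approximation guarantee for (1). Our contributions are the following.

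1. **A near-optimal staircase for every matrix.** With $O(c/\varepsilon)$ parameters we reach error $(1+\varepsilon)G(c)$ (Theorem 6). The overhead does not depend on the dimensions, the conditioning or the number of distinct ranks.

2. **A certificate whose gap always closes.** Each run returns a floor under $G(c)$, and the returned error is within $1+\varepsilon$ of that floor. Both are obtained by splitting $W$ into blocks. The key step finds one order of the rows and columns whose block spectra bound the staircases of *all* orders (Theorem 5).

3. **Matching limits.** Under the Small-Set Expansion Hypothesis, an overhead of $(1/\varepsilon)^{1-\xi}$ is NP-hard for every $\xi>0$ (Theorem 8). A single basis for all parameter limits, the device behind the D-SLR sweep, unconditionally loses a logarithmic factor against (1) (Theorem 9).

The benchmark (1) is a strong one. It contains D-SLR and can beat it by a factor of nearly the number of columns. On matrices with decaying coefficients it is as good, up to a factor of two in parameters, as any continuous compressor (Section 4).

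## 2 Related work

**Row-sparse plus low-rank models.** Szolnoky [1] prices a decomposition by its parameter count and certifies it with floors computed from blocks of rows. That paper does not bound the gap of its certificate or the distance of its output from the optimum.

For rank $r$ and $k$ discarded rows, Bhaskara and Kumar [3] reach error factor $1+\varepsilon$ in two ways. One multiplies $r$ and $k$ by the logarithm of a condition number divided by $\varepsilon$. The other discards $(1+\eta)k$ rows and uses rank $O(r\varepsilon^{-6}(\log(n/k)+1/\eta))$. Both keep the two-level format. We compete with a larger class and lose no logarithm, but our output is a staircase.

**Variable-rank embeddings.** GroupReduce [5], adaptive input embeddings [6] and mixed-dimension embeddings [7] give groups of rows different ranks, with groups based mainly on frequency or feature type. Ginart et al. [7] derive the optimal ranks for *given* blocks from their spectra. Our last step is a discrete form of that allocation, and the work lies in finding the blocks. Maalouf et al. [8] cluster the rows around several subspaces. Szwagier and Pennec [9] learn nested subspaces of prescribed dimensions.

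At zero error, with only row ranks counted, (1) is the minimum linear ordering problem of the row matroid. That problem has a 2-approximation [10] and is NP-hard [11].

**Row sampling.** Sampling a few rows, retiring those near their span and recursing is due to Chierichetti et al. [12]. Bhaskara and Kumar [3] charge each round of that scheme to a quantile of the optimal errors. Section 5 uses both ideas. It adds a sample size that adapts to the unknown ranks, and turns each failed sample size into a lower bound.

**Hardness.** Hardt and Moitra [4] connected subspace fitting with small-set expansion. Their instances, and those of [3], have zero optimal error, where our overhead is constant. The dependence on $\varepsilon$ therefore needs a different reduction. We build one on the theorem of Raghavendra, Steurer and Tulsiani [14].

| Method | Ranks | Guarantee for every matrix | Certificate |
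|---|---|---|---|
| Truncated SVD [2] | one | optimal | exact |
| D-SLR [1] | $r$ or stored | no worse than the SVD | gap not bounded |
| Bhaskara–Kumar [3] | $r$ or stored | $1+\varepsilon$, logarithmic overhead | – |
| Mixed dimensions [7] | one per block | best ranks for given blocks | – |
| **This paper** | **one per row and column** | **$1+\varepsilon$, overhead $O(1/\varepsilon)$** | **within $1+\varepsilon$ of the output** |

## 3 Problem formulation

**Notation.** The input is $W\in\mathbb R^{n\times m}$, with rows $x_i$. Unmarked norms are Euclidean or Frobenius. As in [1], $T(X;r)=\sum_{i>r}\sigma_i(X)^2$, which is the least error of a rank-$r$ approximation of $X$ [2]. We count real arithmetic operations and charge $O(pp'\min\{p,p'\})$ for an exact SVD of a $p\times p'$ matrix.

**Descriptions and solutions.** A *line* is a row or a column. A *description* $y$ gives each line $\ell$ a *rank* $r_\ell\ge0$ and a code of that length. Its *solution* $\hat W$ is the matrix of inner products in (1). Its *error* is $E(y)=\|W-\hat W\|^2$.

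**Cost.** The *cost* is $C(y)=\sum_\ell r_\ell$. Also recording the index and rank of each line of positive rank would at most triple it. We use two facts throughout.

- **(F1)** The rows of $\hat W$ with rank at most $r$ lie in a common subspace of dimension at most $r$. The same holds for columns.
- **(F2)** Coordinate $h$ of the codes contributes a rank-one *term*, supported on the lines with $r_\ell\ge h$. These sets of lines are nested, and their sizes sum to $C(y)$. Conversely, any sum of rank-one terms on nested sets of lines is a solution, with cost the total size of those sets.

**Problem.** Given $c$, we want a description with error close to $G(c)$ and cost not much above $c$, together with a proof that its error is close. For comparison, $F(c)$ denotes the least error of a D-SLR decomposition within $c$ parameters. There, rank $r$ with $k$ stored rows costs $km+r(n-k+m)$.

Section 4 compares $G$ with other benchmarks. Sections 5 and 6 give a coarse certificate and then sharpen it. Section 7 assembles the algorithm and Section 8 gives the lower bounds. All proofs are in the appendix.

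## 4 Staircases contain D-SLR and can be far better

A stored row is a row with a long code, so D-SLR is a staircase with two steps. Two steps are too few when both the row norms and the coefficients follow a power law.

**Proposition 1 (Two levels are not enough).**

1. For every $W$ and $c$, $G(2c)\le F(c)$.
2. Let $W_{ij}=\pm1/(ij)$, with any signs and $m\ge2$. For $2m^2\le c\le n$,
$$F(c)\ge \frac{m}{4c},\qquad G(c)\le\frac{4(1+\ln m)^2}{c}.$$

Could some other format improve on staircases in the same way? Not on matrices of this kind. Let $A\in\mathbb R^{n\times m}$ have non-negative entries and non-increasing rows, and put

$$\mathcal W(A)=\{XO:\ |X_{ij}|\le A_{ij},\ O\text{ orthogonal}\}.$$

Each row thus has its own decay profile in a shared, unknown basis.

**Proposition 2 (Staircases match every continuous compressor).** Let $c\ge m^2$ be an integer. For every continuous encoder $\phi:\mathcal W(A)\to\mathbb R^c$ and every decoder $\psi$,

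$$\sup_{W\in\mathcal W(A)}\|W-\psi(\phi(W))\|^2\ \ge\ \sup_{W\in\mathcal W(A)}G(2c).$$

The proof is a standard argument from the theory of widths [15, 16]. It shows that an algorithm for (1) competes with every continuous compressor on all these classes at once, without being told $A$.

## 5 A peeling certificate valid for any matrix

Call a row *$\theta$-exposed* in a block of rows if its squared distance to the span of the other rows of the block exceeds $\theta>0$. A low-dimensional subspace cannot fit many exposed rows well, whatever their norms.

**Lemma 3 (Exposed rows).** In any block, at most $2r$ of the $\theta$-exposed rows lie within squared distance $\theta/4$ of a given subspace of dimension at most $r$.

This makes a random sample useful whichever way it turns out. If the sample nearly spans most rows, it gives an approximation. If samples of that size usually fail, random blocks have many exposed rows, and Lemma 3 gives a floor.

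Fix a price $\lambda>0$ per parameter. Pad $W$ with zero lines so that both dimensions are powers of two. This leaves $G$ unchanged. All lines start *active*. A *round* works on the active submatrix, transposed if necessary so that its number of rows $p\ge2$ is at least its number of columns. It starts with $N=1$ and repeats the following trial.

1. Order the $p$ rows uniformly at random. Let $U$ be the span of the first $N-1$, and put $\theta=\lambda N/4$.
2. If at least $p/2$ rows are within squared distance $\theta$ of $U$, approximate the nearest $p/2$ by their projections onto $U$. Make them inactive and end the round.
3. Otherwise cut the order into blocks of $N$ rows. If at least $p/4$ rows are $\theta$-exposed in their blocks, double $N$.

Rounds continue until one entry remains, and that entry is stored. We call the whole procedure *peeling*.

**Theorem 4 (Peeling certificate).** Peeling takes $O(nm\min\{n,m\})$ operations in expectation. It returns a description $y_0$ and a number $\Theta$ such that, on every run,

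1. every description $y$ satisfies $2E(y)+\lambda C(y)\ge\Theta$, and
2. $E(y_0)\le64\,\Theta$ and $C(y_0)\le1024\,\Theta/\lambda+2$.

There are logarithmically many rounds, yet no logarithm is lost. A direction found in a round is paid for only by the lines still active. The same round proves that any rival spends a comparable amount, in error or in rank, on a comparable number of lines.

## 6 Sorting the lines tightens the certificate

Peeling loses a constant factor in the error. To remove it, we use its output only to *order* the lines.

Let $y_0$ be any description, with solution $L$. Sort the lines once by decreasing squared norm in $W-L$, and once by decreasing rank in $y_0$. Merge the two lists by taking lines from them alternately and skipping repeats. Let $I_h$ be the first $2^h$ lines of the merged order, or all lines if there are fewer. For each $h\ge1$ form the two blocks

$$
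(\text{rows in }I_h\setminus I_{h-1})\times(\text{columns in }I_h),\qquad
(\text{rows in }I_{h-1})\times(\text{columns in }I_h\setminus I_{h-1}).
$$

These blocks partition the entries of $W$. Give each singular triple of these two blocks the *weight* $2^h$.

For a limit $B$, list the non-zero triples of weight at most $B/4$ by decreasing ratio of $\sigma^2$ to weight. Keep triples until their total weight reaches $B$ or the list ends. The sets $I_h$ are nested, so by (F2) the kept triples form a description $y_B$ with $C(y_B)\le5B/4$.

**Theorem 5 (Sorted split floor).** Let $c>0$, let $b\ge1$ be an integer, and put $B=16bc+32\,C(y_0)$. Then

$$G(c)\ \ge\ E(y_B)-\frac{2E(y_0)}{b}.$$

Like the split floor of [1], this bound needs only block spectra and a sort. Its main term is also the error of an actual solution.

A rival may order the lines quite differently, so why does one order suffice? Look at the lines that it places at least $b$ times earlier than the norm order does. They are sparse in the norm order, so they carry at most a $1/b$ share of the total squared norm of the residual lines. On those lines we can replace the rival by $L$ at little cost. What remains of the rival fits our order after stretching by a factor of $2b$.

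## 7 The staircase algorithm

The inputs are $W\ne0$, a limit $c\ge2$, an accuracy $\varepsilon\in(0,1]$ and a tolerance $\delta\in(0,1/4]$. Call a peeling run at price $\lambda$ *cheap* if $\Theta\le2\lambda c$.

**Step 1. Price.** Put $\lambda_i=2^{-i}\|W\|^2/c$ for $0\le i\le J=\lceil\log_2(128/\delta)\rceil$. Peel at $\lambda_0$ and $\lambda_J$. If the run at $\lambda_J$ is cheap, return its description and the floor $g=0$. Otherwise bisect on $i$ to find a cheap run at $\lambda_i$ and a run at $\lambda_{i+1}$ that is not cheap. Let $y_0$ come from the cheap run, and put $g_0=\lambda_ic/4$.

**Step 2. Split.** Order the lines using $y_0$, and compute the SVDs of the blocks of Section 6.

**Step 3. Pick.** Return $\hat y=y_B$, with $B$ as in Theorem 5 and $b=\lceil1024/\varepsilon\rceil$.

**Step 4. Certify.** Return the floor $g=\max\{g_0,\ E(\hat y)-\varepsilon g_0\}$.

**Theorem 6 (Main theorem).** For every $W$ and on every run,

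$$
C(\hat y)=O(c/\varepsilon),\qquad g\le G(c),\qquad E(\hat y)\le\max\big\{(1+\varepsilon)\,g,\ \delta\|W\|^2\big\},
$$

with an absolute implied constant. The expected number of operations is $O\big(nm\min\{n,m\}\log\log(1/\delta)\big)$. For integer $W$, the choice $\delta=\frac14\|W\|^{-2\min\{n,m\}-2}$ gives $E(\hat y)\le(1+\varepsilon)g$.

Randomness affects the running time but never the guarantee, and the time bound does not depend on $\varepsilon$.

The algorithm also competes with clustered formats such as [5, 8]. Let $G_q(c)$ be the optimal error when the rows are split freely into $q$ groups, each with its own description, at total cost at most $c$. Thus $G_1=G$.

**Corollary 7 (Groups of rows).** We have $G(qc)\le G_q(c)$. So the algorithm, run at limit $qc$, gives the guarantees of Theorem 6 against $G_q(c)$ at cost $O(qc/\varepsilon)$.

## 8 What cannot be improved

The Small-Set Expansion Hypothesis [20] states that for every $\eta>0$ there is a $\nu>0$ for which the following problem is NP-hard. Given a regular graph, decide whether some set holding a $\nu$ share of the vertices has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

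**Theorem 8 (The exponent of the overhead is optimal).** Assume this hypothesis. For every $\xi\in(0,1)$ there is an $\varepsilon_0>0$ such that the following holds for all fixed rational $\varepsilon\in(0,\varepsilon_0]$ and integers $q\ge1$. Given a rational matrix $W$ and numbers $c$ and $e$, it is NP-hard to distinguish

$$G_q(c)\le e\qquad\text{from}\qquad G_q\big((q/\varepsilon)^{1-\xi}c\big)>(1+\varepsilon)e.$$

The theorem concerns the value of the optimum, so it limits efficiently computed floors as well as algorithms. In particular, no constant overhead suffices to match $G(c)$ exactly.

Our algorithm chooses its factors for the given $c$, whereas the D-SLR sweep reads all limits from one basis. Could a better basis do the same for (1)? For an orthonormal basis $V$ of $\mathbb R^m$, let $V_r$ be the span of its first $\min\{r,m\}$ vectors. Leave the basis uncharged and put

$$G_V(c)=\min\Big\{\sum_i\operatorname{dist}(x_i,V_{r_i})^2:\ \sum_ir_i\le c\Big\}.$$

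**Theorem 9 (One basis costs a logarithm).**

1. For every $W$, $O(\log 2nm)$ runs of the algorithm give one basis $V$ such that, for all $c\ge2$,
$$G_V\big(O(c\log(2nm)/\varepsilon)\big)\le\max\{(1+\varepsilon)G(c),\ \delta\|W\|^2\}.$$
2. For every even $m$ and every $\alpha\ge1$ there is a matrix with $m$ columns and $n<m^22^{m+1}$ rows on which every basis $V$ has a limit $c$ with $G_V(mc/10)>\alpha\,G(c)$. Here $m=\Omega(\log nm)$.

## 9 Conclusion

Giving each row and column its own rank is tractable for every matrix. An overhead of $O(1/\varepsilon)$ in parameters buys a certified error within $1+\varepsilon$ of the optimum, and the exponent is conditionally optimal.

The results are theoretical and the constants are large. The proof gives $C(\hat y)\le2^{17}c/\varepsilon$. Feeding the output for $\varepsilon=1$ back into Theorem 5, with $b=\lceil4/\varepsilon\rceil$, gives $(80/\varepsilon+O(1))c$. We have not tested the method on data. The best constants remain open, as does the gap between $(1/\varepsilon)^{1-o(1)}$ and $1/\varepsilon$.

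---

# Supplementary Materials

## A Proof of Proposition 1

**Item 1.** Take a D-SLR decomposition with rank $r$ and $k$ stored rows, where $r=0$ if $k=n$. Extend a basis of its $r$-dimensional subspace by $k'\le\min\{k,m-r\}$ vectors so that it also spans the stored rows. Give the unstored rows rank $r$, and give the stored rows and all columns rank $r+k'$. This reproduces the same matrix at cost

$$r(n-k)+(k+m)(r+k')\le r(n-k+m)+2km.$$

**Item 2.** Any positive rank costs D-SLR more than $n\ge c$. So it can only store $k=\lfloor c/m\rfloor$ rows, and $1\le k\le n/2$. The first column alone then leaves error at least

$$\sum_{i=k+1}^{2k}i^{-2}\ge\frac1{4k}\ge\frac m{4c}.$$

For the staircase, put $h=1+\ln m$ and $u=c/(2h)$. Keep the entries with $ij\le u$. They form a prefix of each row, and there are at most $uh=c/2$ of them. Use these prefixes as row codes. Use the standard basis vectors as column codes, at cost $m^2\le c/2$. Since $\sum_{i>x}i^{-2}\le2/x$ for all $x>0$, the error is at most

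$$\sum_{j\le m}j^{-2}\cdot\frac{2j}{u}\le\frac{2h}{u}=\frac{4h^2}{c}.\qquad\square$$

## B Proof of Proposition 2

If $c\ge nm$, the full SVD gives $G(2c)=0$. Otherwise let $\Delta$ be the sum of the $nm-c$ smallest values $A_{ij}^2$.

Break ties to the left, so that the $c$ largest entries of $A$ form a prefix of each row. For $W=XO$, use the corresponding prefixes of $X$ as row codes and the columns of $O$ as column codes. The cost is $c+m^2\le2c$, so $G(2c)\le\Delta$.

Let $\mathcal S$ be the $c$-skeleton of the cube $[-1,1]^{n\times m}$, that is, the points with at least $nm-c$ coordinates equal to $\pm1$. The cube is contractible, so $\mathcal S$ is $(c-1)$-connected. Negation acts freely on it. By the Borsuk–Ulam theorem, a continuous map from such a space to $\mathbb R^c$ takes equal values on some antipodal pair [17, Section 5.3].

Hence there is a $Z\in\mathcal S$ for which $X=(A_{ij}Z_{ij})$ satisfies $\phi(X)=\phi(-X)$. The decoder gives both matrices the same output. One of them therefore has error at least $\|X\|^2\ge\Delta$. $\square$

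## C Proof of Lemma 3

Let $X$ consist of $k$ exposed rows that lie within squared distance $\theta/4$ of the subspace. We may assume $k>r$. Each row of $X$ has squared distance more than $\theta$ from the span of the others, so $XX^\top$ is invertible. The diagonal entries of its inverse are the reciprocals of these squared distances, which is the negative second moment identity [13]. Thus

$$\sum_{i\le k}\sigma_i(X)^{-2}\le k/\theta.$$

Eckart–Young gives $T(X;r)\le k\theta/4$. By Cauchy–Schwarz,

$$(k-r)^2\le\Big(\sum_{r<i\le k}\sigma_i(X)^2\Big)\Big(\sum_{r<i\le k}\sigma_i(X)^{-2}\Big)\le\frac{k^2}{4}.$$

So $k\le2r$. $\square$

## D Proof of Theorem 4

**Running time.** Consider a round on a $p\times p'$ submatrix with $p'\le p$. At $N=p$ the test in item 2 of the trial succeeds, since $p-1\ge p/2$. So $N$ always divides $p$. Doubling needs a block with at least $N/4$ exposed rows. These are linearly independent, so $N\le8p'$ throughout.

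Fix $N$. Let $\omega$ be the probability that the $N$th row of the order has squared distance more than $\theta$ from $U$. By symmetry, $\omega$ is also the expected share of exposed rows.

- If $\omega\le1/3$, the expected share of rows far from $U$ is at most $1/3$. By Markov's inequality, the round ends with probability at least $1/3$.
- If $\omega>1/3$, the share of exposed rows reaches $1/4$ with probability at least $(1/3-1/4)/(3/4)=1/9$.

So each value of $N$ takes at most nine trials in expectation.

One thin SVD $Y\Sigma Z^\top$ of a block, with $\Sigma$ invertible, gives all its leave-one-out distances. If row $Y_i$ has norm below 1, row $i$ of the block lies in the span of the others. Otherwise its squared distance from that span is $\|Y_i\Sigma^{-1}\|^{-2}$.

A trial therefore costs $O(pp'N)$, and a round costs $O(pp'^2)$ in expectation. The active area $pp'$ halves in each round, which gives the stated total.

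**What one round proves.** Let $N$ be the round's final value. If $N\ge2$, put $t=\lambda N/32$. If $N=1$, let $t$ be the $(p/2)$th smallest squared row norm in the active submatrix, so that $t\le\lambda/4$. In both cases

$$\text{each retired row has error at most }8t,\qquad \dim U\le32t/\lambda. \tag{2}$$

Fix any description $y$. Let the *score* $s_\ell$ of a line be its squared norm in $W-\hat W$ plus $\lambda r_\ell$. Every entry lies on two lines, so

$$\sum_\ell s_\ell=2E(y)+\lambda C(y). \tag{3}$$

We claim that at least $p/8$ rows of the round have score at least $t$.

Suppose $N=1$. At least $p/2$ rows have squared norm at least $t$. Such a row either has rank zero and error at least $t$, or has positive rank and score at least $\lambda\ge t$.

Suppose $N\ge2$. The last doubling found blocks of $N/2$ rows in which at least $p/4$ rows were exposed at threshold $\lambda N/8=4t$. A row with score at most $t$ has rank at most $N/32$ and error at most $t$. By (F1), all such rows are within squared distance $t$ of one subspace of dimension at most $N/32$. This remains true after restricting to the active columns. By Lemma 3, each block has at most $N/16$ exposed rows of this kind, which makes at most $p/8$ in total. At least $p/8$ exposed rows therefore have score above $t$.

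**Summing the rounds.** Define

$$\Theta=\frac1{16}\sum_{\text{rounds}}p\,t.$$

Consider the rounds that retire rows of $W$. Their values of $p$ are distinct powers of two. Let $s^\downarrow(x)$ be the $\lceil x\rceil$th largest score among the rows of $W$. The claim gives $s^\downarrow\ge t$ on $(p/16,p/8]$, and these intervals are disjoint. Integrating $s^\downarrow$ shows that these rounds contribute at most the sum of the row scores to $\Theta$. The same argument applies to the rounds that retire columns. With (3), this proves item 1.

Every entry but the last is approximated in exactly one round. By (2),

$$E(y_0)\le\sum_{\text{rounds}}\frac p2\cdot8t=64\,\Theta.$$

A round contributes at most $\dim U$ rank-one terms on at most $2p$ active lines, and the active sets are nested. The last entry is one term on two lines. By (F2) and (2),

$$C(y_0)\le\sum_{\text{rounds}}\frac{64pt}{\lambda}+2=\frac{1024\,\Theta}{\lambda}+2.$$

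Deleting the padding increases neither error nor cost. $\square$

## E Proof of Theorem 5

Let $y$ be any description with $C(y)\le c$, and let $\hat W$ be its solution. Write $\rho(\ell)$ for the position of line $\ell$ when the lines are sorted by decreasing rank in $y$. Write $\pi(\ell)$ for its position in the norm order. Let $w_1\ge w_2\ge\cdots$ be the squared norms of the lines of $W-L$, extended by zeros. They sum to $2E(y_0)$.

**Repairing the rival.** Call $\ell$ *exceptional* if $\pi(\ell)\ge b\rho(\ell)$. The positions $\rho(\ell)$ are distinct, so

$$\sum_{\ell\text{ exceptional}}w_{\pi(\ell)}\le\sum_{k\ge1}w_{bk}\le\frac1b\sum_{k\ge1}w_k=\frac{2E(y_0)}b.$$

Let $D$ and $D'$ be the diagonal 0–1 matrices that zero the exceptional rows and columns. Put

$$M=D\hat WD'+L-DLD'.$$

Then $M$ equals $L$ on exceptional lines and $\hat W$ elsewhere, so

$$\|W-M\|^2\le E(y)+2E(y_0)/b. \tag{4}$$

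**The repaired rival fits the merged order.** The first $2k$ lines of the merged order contain the first $k$ lines of both lists.

A term of $y$ on $k$ lines is supported where $\rho\le k$. After multiplication by $D$ and $D'$ it is supported where $\pi<bk$, hence within the first $2bk$ merged lines. A term of $y_0$ on $k$ lines lies within the first $2k$ merged lines, and it appears twice in $M$.

So $M$ is a sum of rank-one terms on initial segments of the merged order. Their lengths total at most $2bc+4C(y_0)=B/8$.

**Comparing block by block.** A term on the first $k$ lines vanishes on the blocks of weight $2^h$ unless $k>2^{h-1}$. Each block it meets thus has weight below $2k\le B/4$. There are two blocks of each weight, so the blocks it meets have total weight below $8k$.

Let $d_P$ be the rank of $M$ on block $P$. It follows that

$$\sum_P\operatorname{weight}(P)\,d_P\le B,$$

and that $d_P=0$ on blocks of weight above $B/4$. By Eckart–Young,

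$$\|W-M\|^2\ge\sum_PT(W_P;d_P).$$

The right side is the error of keeping some listed triples of total weight at most $B$. The description $y_B$ keeps either all listed triples, or a set with the highest ratios and total weight at least $B$. In both cases it keeps at least as much energy. Hence $E(y_B)\le\|W-M\|^2$.

Combine this with (4) and take the infimum over $y$. $\square$

## F Proofs of Theorem 6 and Corollary 7

**Theorem 6.** By Theorem 4 and $c\ge2$, a cheap run at price $\lambda$ has

$$E(y_0)\le128\lambda c,\qquad C(y_0)\le2049c. \tag{5}$$

If the run at $\lambda_J$ is cheap, (5) gives error at most $\delta\|W\|^2$, as required.

Suppose it is not. Item 1 of Theorem 4, applied to the zero description, gives $\Theta\le2\|W\|^2$. So the run at $\lambda_0$ is cheap. Bisection maintains a cheap run at the lower index and a run that is not cheap at the higher one. This needs no monotonicity.

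For the run at $\lambda_{i+1}$, item 1 gives

$$2G(c)+\lambda_{i+1}c\ge\Theta>2\lambda_{i+1}c.$$

So $G(c)>\lambda_{i+1}c/2=g_0$.

By (5), $E(y_0)\le512g_0$, so $2E(y_0)/b\le\varepsilon g_0$. Theorem 5 now gives $G(c)\ge E(\hat y)-\varepsilon g_0$. Therefore $g\le G(c)$ and

$$E(\hat y)\le g+\varepsilon g_0\le(1+\varepsilon)g.$$

The cost is at most $5B/4\le20bc+40\cdot2049c\le2^{17}c/\varepsilon$.

There are $O(\log J)$ peeling runs. The blocks partition $W$, so their SVDs cost $O(nm\min\{n,m\})$ together. Only the prefixes of power-of-two length of the two line orders are needed to form the sets $I_h$. These prefixes, and the kept triples, can be found by linear-time selection.

Now let $W$ be an integer matrix. The error of a peeling run is a sum of squared distances from integer vectors to spans of integer vectors. Each is a ratio of Gram determinants. By Hadamard's inequality it is either zero or at least $\|W\|^{-2\min\{n,m\}}$. With the stated $\delta$, an early return in Step 1 therefore has error zero. $\square$

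**Corollary 7.** Interleave the codes of the $q$ descriptions, sending coordinate $h$ of group $j$ to coordinate $(h-1)q+j$. A row has zeros in the coordinates of the other groups. Each line then has rank at most $q$ times the sum of its former ranks, and the solution is unchanged. $\square$

## G Proof of Theorem 8

**The starting problem.** Identify a weighted graph on vertex set $\mathcal V$ with its random-walk operator $H$. Expectations, inner products and the norms $\|\cdot\|_p$ refer to its stationary measure $\mu$. The expansion of a set $S$ is $1-\langle1_S,H1_S\rangle/\mu(S)$.

Theorem 3.5 of [14] states that, under the hypothesis, for all $Q\in\mathbb N$ and $\eta,\gamma>0$ the following cases are NP-hard to distinguish.

- *Yes.* There are disjoint sets $S_1,\dots,S_Q$, each of measure $1/Q$ and expansion at most $\eta+o(\eta)$.
- *No.* Every set $S$ has $\langle1_S,H1_S\rangle\le\Gamma(\mu(S))+\gamma$. Here $\Gamma(a)$ is the probability that two standard Gaussians with correlation $1-\eta/2$ both fall in a given half-line of measure $a$.

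Fix a small absolute $\eta$ so that the expansion in the Yes case is at most $1/2$. Gaussian hypercontractivity [19] gives $\Gamma(a)\le a^{1+\kappa}$, where $1+\kappa=2/(2-\eta/2)$ and $0<\kappa\le1$. So in the No case

$$\langle1_S,H1_S\rangle\le2\mu(S)^{1+\kappa}+\gamma\quad\text{for all }S. \tag{6}$$

The factor 2 makes (6) automatic when $\mu(S)>1/2$.

**A power of the walk mixes small sets.** Put $\zeta=\xi/4$. We show that there are an even $t$ and a constant $K$, depending only on $\xi$, such that (6) implies

$$\langle f,H^tg\rangle\le K(\mathbb Ef\cdot\mathbb Eg)^{1-\zeta}+o(1)\quad\text{for all }f,g:\mathcal V\to[0,1]. \tag{7}$$

Here $o(1)$ tends to zero with $\gamma$, uniformly in $H$, $f$ and $g$.

Let $\mu(S)=a>0$ and $h=H1_S$. The set $S'=\{h>a^{\kappa/3}\}$ has measure at most $a^{1-\kappa/3}$. Apply (6) to $S\cup S'$ and use $(1-\kappa/3)(1+\kappa)\ge1+\kappa/3$. This gives

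$$\mathbb Eh^2\le a^{1+\kappa/3}+\langle1_{S'},H1_S\rangle\le9a^{1+\kappa/3}+\gamma.$$

Put $p_0=1/(1-\zeta)\le2$, and define $\omega>1$ by $\omega^2=1+\kappa(p_0-1)/3$. Hölder's inequality gives

$$\mathbb Eh^{p_0}\le(\mathbb Eh)^{2-p_0}(\mathbb Eh^2)^{p_0-1}\le9a^{\omega^2}+o(1).$$

Since $0\le h\le1$, it follows that $\|H1_S\|_{\omega p}\le9a^{\omega/p}+o(1)$ for each fixed $p\ge p_0$.

Write $g=\int_0^11_{\{g>s\}}\,ds$, and use $\mu\{g>s\}\le(\|g\|_p/s)^p$. Then

$$\|Hg\|_{\omega p}\le9\int_0^1\min\{1,(\|g\|_p/s)^\omega\}\,ds+o(1)\le\frac{9\omega}{\omega-1}\|g\|_p+o(1).$$

Choose an even $t$ with $\omega^tp_0\ge1/\zeta$. Iterating gives $\|H^tg\|_{1/\zeta}\le K\|g\|_{p_0}+o(1)$. Now (7) follows from Hölder's inequality, because $\|f\|_{p_0}\le(\mathbb Ef)^{1-\zeta}$ and likewise for $g$.

In the Yes case, $H$ is self-adjoint and $t$ is even. Jensen's inequality over the spectrum of $H$ gives

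$$\langle1_{S_j},H^t1_{S_j}\rangle\ge2^{-t}/Q. \tag{8}$$

**The matrix.** Put $R=q/\varepsilon$ and $Q=\lfloor2^{-t}R/4\rfloor$. For small $\varepsilon_0$ we have $Q\ge q$.

Lay out the vertices as intervals of lengths $\mu(v)$ in $[0,1]$. Cut $[0,1]$ into $M=\lceil Q|\mathcal V|/\varepsilon\rceil$ equal *cells*. At most $|\mathcal V|$ cells straddle two vertices. Let $\varphi_u(v)$ be the share of the interval of $v$ that lies in cell $u$, and put

$$Z(u,u')=M\langle\varphi_u,H^t\varphi_{u'}\rangle.$$

The matrix $Z$ is doubly stochastic. A $[0,1]$-valued function $f$ on cells lifts to $\sum_uf(u)\varphi_u$, which is $[0,1]$-valued with the same mean. So (7) also holds for $Z$ under the uniform measure on cells.

Let $D$ be a constant chosen below, and put $m=MD$. Columns are pairs $(u',d)$ of a cell and an index $d\le D$. Let $\Xi$ be a 4-wise independent family of uniform sign vectors in $\{\pm1\}^m$, of polynomial size [18]. Rows are pairs $(u,\chi)$ of a cell and a vector $\chi\in\Xi$, with entries

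$$x_{u,\chi}(u',d)=\chi(u',d)\sqrt{Z(u,u')/D}.$$

Every row is a unit vector, and $W^\top W=(n/m)I$. In particular $n\ge m$. Put $c=6qnm/Q^2$.

**Yes case.** For $j\le q$, let group $j$ contain the rows whose cell lies inside a vertex of $S_j$. Store exactly their entries in the columns whose cell meets $S_j$. All other rows join any group, with rank zero.

Each stored block has at most $n/Q$ rows and $2m/Q$ columns. Giving its lines a rank equal to its number of columns costs at most $6nm/Q^2$, so the total cost is at most $c$.

The straddling cells have total measure at most $\varepsilon$. By (8), the stored entries hold at least a share $2^{-t}q/Q-\varepsilon\ge3\varepsilon$ of the energy. Hence

$$G_q(c)\le(1-3\varepsilon)n.$$

**No case.** Let $P$ be an orthogonal projector of rank at most $am$, and let $\mathcal I$ be a set of at most $bn$ rows. We claim that

$$\frac1n\sum_{i\in\mathcal I}\|x_iP\|^2\le K(ab)^{1-\zeta}+o(1)+\sqrt{2/D}. \tag{9}$$

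Let $g(u')$ be the mean diagonal entry of $P$ over the $D$ columns of cell $u'$. Let $f(u)$ be the share of the rows of cell $u$ that lie in $\mathcal I$. Both functions take values in $[0,1]$, with means at most $a$ and $b$ respectively.

Fix $u$, and write $z_k\le1/D$ for the squared entries of its rows. For a random $\chi$, the quantity $\|x_{u,\chi}P\|^2$ has mean $(Zg)(u)$. By 4-wise independence its variance is

$$2\sum_{k\ne k'}P_{kk'}^2z_kz_{k'}\le\frac2D\sum_kz_kP_{kk}\le\frac2D.$$

So the left side of (9) is at most $\langle f,Zg\rangle+\sqrt{2/D}$, and (7) proves the claim.

Now take any $q$ groups and descriptions of total cost at most $R^{1-\xi}c$. Let the row ranks of group $j$ sum to $c_jnm$. With constants depending only on $\xi$,

$$\sum_jc_j\le6qR^{1-\xi}/Q^2=O(\varepsilon R^{-\xi}).$$

Put $\Lambda=\lceil\log_28R\rceil$. For $0\le l<\Lambda$, consider the rows of group $j$ with

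$$m2^{-l-1}<\min\{r_i,m\}\le m2^{-l}.$$

There are at most $2^{l+1}c_jn$ of them. By (F1), their approximations lie in the range of a projector $P$ of rank at most $m2^{-l}$. Each has error at least $1-\|x_iP\|^2$, and (9) applies with $ab\le2c_j$.

The remaining rows of the group are approximated in a subspace of dimension at most $m2^{-\Lambda}$. Since $W^\top W=(n/m)I$, that subspace holds at most a share $2^{-\Lambda}$ of the energy.

Sum over $j$ and $l$, and use concavity of $x^{1-\zeta}$. The total error $E$ satisfies

$$1-\frac En\le\Lambda Kq^\zeta\Big(2\sum_jc_j\Big)^{1-\zeta}+q\Lambda\big(o(1)+\sqrt{2/D}\big)+q2^{-\Lambda}.$$

The first term is $O(\varepsilon R^{\zeta-\xi(1-\zeta)}\log R)=O(\varepsilon R^{-\xi/2}\log R)$. Since $R\ge1/\varepsilon_0$, it is at most $\varepsilon/8$ for small $\varepsilon_0$. The third term is at most $\varepsilon/8$. Choose $\gamma$ and $D$ last, so that the second term is also at most $\varepsilon/8$. Hence

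$$G_q(R^{1-\xi}c)\ge(1-\varepsilon/2)n.$$

**Rounding.** Round each entry to a rational within $\varepsilon/(20\sqrt m)$. This changes $\|W-\hat W\|$ by at most $\varepsilon\sqrt n/20$ for every $\hat W$. The two bounds become at most $(1-2\varepsilon)n$ and at least $(1-\varepsilon)n$. Take $e=(1-2\varepsilon)n$, so that $(1+\varepsilon)e<(1-\varepsilon)n$. All parameters other than the graph are constants, so the reduction takes polynomial time. $\square$

## H Proof of Theorem 9

**Item 1.** Run the algorithm at the limits $2,4,\dots,2^k$, where $k=\lceil\log_22nm\rceil$. The full SVD shows that $G(2^k)=0$, so larger limits need no further runs.

Each output gives a list of vectors in $\mathbb R^m$, one for each coordinate of the column codes. A row of rank $r$ is approximated in the span of the first $r$ vectors of that list. Interleave the $k$ lists, orthonormalise while skipping dependent vectors, and complete to a basis $V$. Then $V_{kr}$ contains the first $r$ vectors of every list.

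For a given $c$, take the output at the smallest of these limits that is at least $\min\{c,2^k\}$, and multiply its row ranks by $k$. The error does not increase, and the ranks sum to $O(kc/\varepsilon)$.

**Item 2.** For $j=1,\dots,m$, include $n_j=m^22^j$ rows equal to $\eta^je_j$. Here $e_j$ is the $j$th standard basis vector and $0<\eta^2<1/(2\alpha n)$.

Fix $j$, and order the directions as $e_j,e_{j-1},\dots,e_1$. Give each row of group $h\le j$ the rank $j-h+1$, which reproduces it exactly. The rows cost at most $n_j\sum_{i\ge0}(i+1)2^{-i}=4n_j$, and the columns cost at most $m^2\le n_j$. So

$$G(5n_j)\le n\,\eta^{2j+2}.$$

For any basis $V$, we have $\sum_j\operatorname{dist}(e_j,V_{m/2})^2=m/2$. Choose $j$ whose term is at least $1/2$, and put $c=5n_j$. If the row ranks sum to at most $mc/10=mn_j/2$, then some row of group $j$ has rank at most $m/2$. That row alone has error at least

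$$\eta^{2j}/2>\alpha n\,\eta^{2j+2}\ge\alpha\,G(c).\qquad\square$$
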